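# Minimax rates for locating regions of maximal discrimination when scores have bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical discrimination surface of Martos and de Carvalho is a Mann-Whitney statistic indexed by candidate regions, and its maximizer estimates where two groups differ most. Their theory gives consistency but no rate. We show that, when the scores have bounded marginal densities, the oscillation of the estimation error over any set of regions is controlled by the Gaussian width of the scores over that set. The bound involves no entropy condition and no logarithm. Suppose further that the scores integrate an asymmetry field with a finite moment of order $q\ge2$, and that the surface has a dominant peak of order $\kappa\ge2$. The empirical maximizer then locates the peak at rate $N^{-1/\{2(\kappa-1+1/q)\}}$, where $N$ is the smaller sample size, whatever family of regions is searched. Among subsets of $[0,1]$ of length at least $1/2$, this rate is minimax both for intervals and for all measurable regions. At a quadratic peak the rate becomes $N^{-1/2}$ for intervals if the field has bounded second moments, and for arbitrary regions if its paths lie in a Hölder ball.

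**KEYWORDS** area under the curve, discrimination surface, Gaussian width, Mann-Whitney statistic, minimax rate, random field

## 1 | INTRODUCTION

In studies of brain asymmetry, one wants to know where patients and controls differ, and how accurately the data identify that place. Martos and de Carvalho [1] attach an asymmetry score to each interval of a brain section and maximize the resulting Mann-Whitney statistic. Their main result (Theorem 2 there) states that this empirical discrimination surface is uniformly consistent and that its maximizer, the interval of maximal discrimination (IMD), is weakly consistent. They leave open the asymptotics for infinite-dimensional families of regions. A later paper [2] studies regions of given volume under a different criterion.

A uniform error bound cannot give the right accuracy for the maximizer. The surface already has an error of order $N^{-1/2}$ at a single point, so at a quadratic peak such a bound gives only $N^{-1/4}$. One has to control the increments of the error near the peak, down to order $N^{-1}$.

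The available results of this precision measure complexity through the indicators of pairwise comparisons. Sherman [3] obtains the parametric rate for a finite-dimensional rank estimator. Fan et al [4] obtain the rate $\{\max(\nu,p)/N\}^{1/2}$, where $p$ is the dimension and $\nu$ is the Vapnik-Chervonenkis (VC) dimension of the kernels. Clémençon et al [5,6] give fast rates for ranking and linearizations of two-sample rank processes, worked out for VC classes. For all unions of $p$ voxels the VC dimension is $p$, so these bounds say nothing when voxels outnumber participants. Maurer and Pontil [7] do use the Gaussian width of the scores, but they replace the indicator by a Lipschitz surrogate, whose Lipschitz constant enters the bound.

Here we bound the increments of the exact, unsmoothed error by the Gaussian width of the scores, assuming bounded marginal densities (Theorem 1). This gives a finite-sample inequality for the maximizer (Theorem 2). Under moment and growth conditions it gives rates that do not depend on the family of regions, and we prove a matching lower bound (Theorem 3).

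The proof replaces ranks by the soft ranks of Blondel et al [8], which are Lipschitz functions of the data. The price of this replacement is at most twice the total waiting time in a single-server queue [9] whose arrival times are the scores. The main step is a bound on that waiting time, uniformly over regions. It uses a crowding function reminiscent of the distance to a measure of Chazal et al [10].

Section 2 fixes the setting, Section 3 gives the general results, and Section 4 applies them to asymmetry scores. Section 5 discusses their scope. Proofs are in Appendices A.1 to A.4.

## 2 | DESCRIPTION OF THE SETTING

Let $Y_D$ and $Y_{\bar D}$ be real random fields on a set $T$, describing diseased and nondiseased participants. The discrimination surface and its estimator are

$$\Lambda(t)=P\{Y_D(t)>Y_{\bar D}(t)\},\qquad \hat\Lambda(t)=\frac1{n_Dn_{\bar D}}\sum_{i=1}^{n_D}\sum_{j=1}^{n_{\bar D}}I\{Y_{D,i}(t)>Y_{\bar D,j}(t)\}.$$

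Put $N=\min(n_D,n_{\bar D})$. Let $\hat t^+$ and $\hat t^-$ be any maximizers of $\hat\Lambda$ and $1-\hat\Lambda$; they exist because $\hat\Lambda$ takes finitely many values. As in [1], $\hat t^*=\hat t^+$ if $\hat\Lambda(\hat t^+)>1-\hat\Lambda(\hat t^-)$, and $\hat t^*=\hat t^-$ otherwise. We use the following assumptions, in which $g\in\{D,\bar D\}$.

- **(A1)** The two samples are independent, and $Y_{g,1},\dots,Y_{g,n_g}$ are independent copies of $Y_g$.
- **(A2)** Either $T$ is countable, or it is a separable pseudometric space on which the fields have continuous paths.
- **(A3)** Every $Y_g(t)$ has a density bounded by $L$.

Expectations and probabilities are outer ones where needed. The letter $C$ denotes an absolute constant that may change from line to line. Throughout, $\gamma_i$ are standard normal variables and $\sigma_i$ are symmetric random signs, independent of each other and of the data.

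## 3 | LOCAL BEHAVIOR OF DISCRIMINATION SURFACES

### 3.1 | Oscillation of the estimation error

For $S\subset T$, write $\operatorname{osc}_Sf=\sup_{s,t\in S}\{f(t)-f(s)\}$. The Gaussian width of the scores over $S$ is

$$G_N(S)=\sum_{g}E\operatorname{osc}_S\Big(\frac1N\sum_{i=1}^N\gamma_iY_{g,i}\Big).$$

**Theorem 1.** *Under A1 to A3, for all sample sizes and every $S\subset T$,*

$$E\operatorname{osc}_S(\hat\Lambda-\Lambda)\le C\left\{LG_N(S)+\Big(\frac{LG_N(S)}{N}\Big)^{1/2}\right\}.$$

*In particular, the left side is at most $C\{LG_N(S)+1/N\}$.*

The bound depends only on increments of the scores within $S$, so it shrinks with $S$.

Theorem 1 applies under the hypotheses of [1] with no further assumption. There the marginal distribution functions $F_{gt}$ are jointly continuous and strictly increasing on a common support. Applying $(F_{Dt}+F_{\bar Dt})/2$ to the scores therefore changes neither $\Lambda$ nor $\hat\Lambda$. The two transformed laws average to the uniform law, so A3 holds with $L=2$. On a compact set of intervals, the width of the transformed scores tends to zero by the law of large numbers for continuous random functions. Since $\operatorname{var}\hat\Lambda(t)\le1/(4N)$, uniform consistency in mean on that set follows.

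### 3.2 | Estimating the maximizer

Following the localization principle of empirical risk minimization [11], we apply Theorem 1 to the over-threshold sets

$$T_\varepsilon=\{t:\Lambda(t)\ge\Lambda^+-\varepsilon\},\qquad\Lambda^+=\sup_T\Lambda.$$

**Theorem 2.** *Assume A1 to A3. Let $0\le\beta<1$ and $\varepsilon_N\ge1/N$ satisfy*

$$LG_N(T_\varepsilon)\le\varepsilon_N^{1-\beta}\varepsilon^\beta\qquad\text{for all }\varepsilon\ge\varepsilon_N.\tag{1}$$

1. *There is a constant $C_\beta$, depending only on $\beta$, such that for all $x>0$,*
$$P\{\Lambda^+-\Lambda(\hat t^+)>x\varepsilon_N\}\le C_\beta\,x^{\beta-1}.$$
2. *If also $\Lambda^+\ge\sup_T(1-\Lambda)+\tau$ with $\tau>0$, then*
$$P(\hat t^*\ne\hat t^+)\le C(\varepsilon_N^{1-\beta}+N^{-1/2})/\tau.$$

*The same statements hold with $(1-\Lambda,\hat t^-)$ in place of $(\Lambda,\hat t^+)$.*

For instance, Scenario B of the simulation study in [1] uses Gaussian fields with exponential covariance and a quadratic peak at $t^+$. There $T_\varepsilon$ lies in a disc of radius $O(\varepsilon^{1/2})$, and Dudley's entropy bound gives $G_N(T_\varepsilon)=O(\varepsilon^{1/4}N^{-1/2})$. Hence $\hat t^+-t^+=O_p(N^{-1/3})$.

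## 4 | REGION-SPECIFIC ASYMMETRY ANALYSIS

### 4.1 | Minimax rates

Let $(\mathcal X,\lambda)$ be a countably generated probability space, such as a cube or a brain surface with normalized area. Let $Z_g\ge0$ be jointly measurable random fields with integrable paths, and let $T$ be any family of measurable regions. Set

$$Y_g(A)=\int_AZ_g\,d\lambda,\qquad d(A,B)=\lambda(A\triangle B).$$

Then A2 holds automatically. The model of [1] has $\mathcal X=[0,1]$, intervals as regions, and $Z_g$ equal to the squared difference between the left and right brain curves. We write $\hat A^*$ and $\hat A^+$ for $\hat t^*$ and $\hat t^+$, and quantify the uniqueness of the target as follows.

- **(A4)** There are $A^*\in T$, $c>0$ and $\kappa\ge2$ such that, for all $A\in T$,
$$\Lambda(A^*)-\Lambda(A)\ge c\,d(A,A^*)^\kappa,\qquad\Lambda(A^*)-\{1-\Lambda(A)\}\ge c,$$
or the same holds with $\Lambda$ and $1-\Lambda$ interchanged.

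For $q\in[2,\infty]$, put

$$\delta_N(q)=N^{-1/\{2(\kappa-1+1/q)\}}.$$

**Theorem 3.**

1. *Assume A1, A3, A4, and $E\int Z_g^q\,d\lambda\le M^q$ for some $q\in[2,\infty)$. Then*
$$E\,d(\hat A^*,A^*)\le K\delta_N(q),$$
*where $K$ depends only on $(L,M,c,\kappa,q)$, and not on $\mathcal X$ or $T$.*

2. *Assume A1, A3 and A4. Then $d(\hat A^*,A^*)=O_p\{\delta_N(\infty)\}$ in each of the following cases:*
   - *(a) $T$ consists of subintervals of $[0,1]$, and $\sup_xEZ_g(x)^2<\infty$;*
   - *(b) $\mathcal X=[0,1]^p$, $T$ is arbitrary, and the paths of $Z_g$ lie in a fixed Hölder ball.*

3. *Let $T$ consist of subsets of $[0,1]$ of length at least $1/2$, and let it contain all intervals of length $1/2$. Fix $q\in[2,\infty]$, $\kappa\ge2$ and the sample sizes. For every estimator $\tilde A$ based on the curves $Z_{g,i}$, there are populations with $\|Z_g\|_{L^q}\le3$ almost surely, satisfying A3 with $L=4$ and A4 with $c=8^{-\kappa}/2$, for which*
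$$P\{d(\tilde A,A^*)\ge\delta_N(q)/4\}\ge1/3.$$

For overlapping intervals, $d([a,b],[a^*,b^*])=|a-a^*|+|b-b^*|$. At a quadratic peak, part 2(a) therefore sharpens the $o_p(1)$ of [1] to $O_p(N^{-1/2})$, and part 3 shows that this order is optimal.

Parts 1 and 3 show that, under a moment bound, a search over all measurable regions of length at least $1/2$ has the same minimax rate as a search over intervals. For $\kappa=2$ this rate is $N^{-q/(2q+2)}$. The estimator attains it without smoothing and without knowing $q$ or $\kappa$.

### 4.2 | Examples

The first example shows that some condition beyond those of [1] is needed. The triangle $\{0\le a<b\le1\}$ is treated there as compact, but it is not, and uniform consistency can fail on very short intervals.

**Example 1.** (Vanishing intervals) Give both groups the following law, where the $\xi_k$ are independent and uniform on $(0,1)$. With probability $9/10$, let $Z=\sum_{k\ge1}\xi_kh_k$, where $h_k$ is the tent of height $2^{-k}$ on $[2^{-k},2^{1-k}]$. Otherwise let $Z=\xi_0f$, where $f$ is drawn independently from a law charging every member of a countable $L^1$-dense set of positive continuous densities.

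Each score is atomless with support $[0,1]$, so the four numbered assumptions of [1] hold for balanced samples. Also $\Lambda\equiv1/2$. For participants of the first type, the scores of the intervals $[2^{-k},2^{1-k}]$ are independent across $k$. Almost surely, some $k$ therefore ranks all diseased participants of that type above all controls of that type. Hence $\liminf\sup_t\hat\Lambda(t)\ge0.81$.

The second example satisfies A3 and A4 but lies outside the VC theory.

**Example 2.** (An explicit surface) Let $T$ be as in part 3 of Theorem 3, and write $\bar V(A)=\lambda(A)^{-1}\int_AV\,d\lambda$. Take

$$Z_D=B+\xi+V,\qquad Z_{\bar D}=B+\xi'.$$

Here $\xi$ is uniform on $(-1/4,1/4)$, $\xi'$ is uniform on $(-1,1)$, and $V$ is an independent random function with $|\bar V(A)|\le3/4$ on $T$. The function $B$ is deterministic and makes both fields nonnegative. Then A3 holds with $L=4$, and

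$$\Lambda(A)=\tfrac12+\tfrac12E\bar V(A).$$

For $0\le u\le1/4$, define

$$A_u=[\tfrac14+u,\tfrac34+u],\qquad w(x)=\min(|x-\tfrac14|,|x-\tfrac34|)^{\kappa-1},\qquad f_u=\tfrac14\{1+(2I_{A_u}-1)w\}.$$

Suppose that $EV=f_u$. We have $\int_A(2I_{A_u}-1)w=\int_{A_u}w-\int_{A\triangle A_u}w$ and $1/2\le\lambda(A)\le1$, so

$$\Lambda(A_u)-\Lambda(A)\ge\frac18\int_{A\triangle A_u}w\ge\frac12\Big\{\frac{d(A,A_u)}8\Big\}^\kappa.$$

The last step uses $\lambda(w<s^{\kappa-1})\le4s$ with $s=d(A,A_u)/8$. Since $3/16\le f_u\le5/16$, we also have $\Lambda\ge1/2+3/32$. Thus A4 holds with $A^*=A_u$ and $c=8^{-\kappa}/2$.

Now let $T$ contain all regions of length at least $1/2$. For $k\ge1$, split $(2^{-k-1},2^{-k}]$ into $m_k=8^k$ pairs of equal cells. Let $B=1$, and let $V$ be $f_0$ plus an independent symmetric value $\pm1/4$ on each cell. The fields are bounded, so part 1 of Theorem 3 applies for every finite $q$.

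Consider the regions formed by $[1/2,1]$ and one cell from each pair at level $k$. By the Varshamov-Gilbert bound, at least $e^{m_k/8}$ of them differ pairwise in at least $m_k/4$ choices. The kernels $I\{Y_D(A)>Y_{\bar D}(A)\}$ of two such regions $A,A'$ have squared $L^2$ distance $E|\bar V(A)-\bar V(A')|/2$. By Khintchine's inequality this is at least $2^{-k}m_k^{-1/2}/C$. The packing numbers $\mathcal N(\epsilon)$ of the kernels thus satisfy $\sup_\epsilon\epsilon^2\log\mathcal N(\epsilon)=\infty$. The kernel class is not VC, and its entropy integral diverges.

## 5 | DISCUSSION

Theorem 1 reduces a question about a discontinuous rank statistic to one about weighted averages of the scores. Other families of regions can be handled by computing a Gaussian width.

One such family is proposed at the end of [1], with scores $\int_0^1Z\{\pi(s)\}\,ds$ indexed by closed curves $\pi$. Suppose $Z$ is defined on a cube and its gradient lies in a fixed Hölder ball. The mean value theorem and Dudley's bound give width $O(\delta N^{-1/2})$ on balls of radius $\delta$ for the distance $\int_0^1|\pi-\pi'|$. Under A3, and A4 with $\kappa=2$ for this distance, Theorem 2 again gives the rate $N^{-1/2}$.

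We have not derived a limit law for the estimated region. The lower bound concerns the moment classes, and does not cover the Hölder class of part 2(b).

## APPENDIX A

We use three standard facts.

**(F1) Gaussian comparison.** Let $h:\mathbb R^m\to\mathbb R^l$ be $K$-Lipschitz for the Euclidean norms, and let $x(t)\in\mathbb R^m$ for $t$ in a finite set. Then

$$E\max_t\sum_i\sigma_ih_i\{x(t)\}\le(\pi/2)^{1/2}K\,E\max_t\sum_j\gamma_jx_j(t).$$

This follows from Jensen's inequality and the Sudakov-Fernique inequality [12, Theorem 3.15]. By symmetry, each expected maximum is half the corresponding expected oscillation.

**(F2) Maximal inequality** [13]. For a finite nonnegative sequence $e$, let $(\mathcal Me)_i$ be the largest average of $e$ over a block of consecutive indices containing $i$. Then $\|\mathcal Me\|_2\le C\|e\|_2$.

**(F3) Covering.** Suppose $O\subset\mathbb R$ is a union of open intervals $I$, each containing at least $|I|/K$ points of a given finite configuration, counted with multiplicity. Then $|O|$ is at most $2K$ times the number of points in $O$. Indeed, every compact subset of $O$ has a finite subcover in which no point lies in more than two intervals.

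### A.1 | Auxiliary results

For $x\in\mathbb R^m$ with ordered coordinates $x_{(1)}\le\dots\le x_{(m)}$, and for $b>0$, put

$$W_{(i)}=\max_{j\le i}\{(i-j)b-(x_{(i)}-x_{(j)})\},\qquad Q_b(x)=\sum_iW_{(i)}.$$

These are the waiting times in a queue with arrival times $x_i$ and service time $b$. Successive starting times $x_{(i)}+W_{(i)}$ differ by at least $b$.

Let $\Pi_m$ be the Euclidean projection onto the convex hull of the permutations of $(1,\dots,m)$. It is 1-Lipschitz. Its representation by isotonic regression is known [8]; we verify it in the course of the next proof.

**Lemma 1.** *If $r$ is the rank vector of $x$, with ties broken arbitrarily, then $\|r-\Pi_mx\|_1\le2Q_1(x)$.*

*Proof.* Relabel so that $r=(1,\dots,m)$. Let $v=x-r$, and let $\tilde v$ be its nondecreasing least squares fit. The vector $\tilde v$ is constant on consecutive blocks. On each block, the initial partial sums of $v-\tilde v$ are nonnegative and the total is zero.

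Put $s=x-\tilde v=r+v-\tilde v$. On each block, $s$ is nondecreasing, has initial partial sums at least those of $r$, and has the same total. It is therefore majorized by $r$ on each block, and so lies in the convex hull. For any $p$ in the hull, the rearrangement inequality gives

$$\langle x-s,p-s\rangle=\langle\tilde v,p-r\rangle-\langle\tilde v,v-\tilde v\rangle=\langle\tilde v,p-r\rangle\le0.$$

Hence $s=\Pi_mx$.

The coordinates of $r-s=\tilde v-v$ sum to zero, so $\|r-s\|_1=2\sum_i(\tilde v_i-v_i)_+$. If the block containing $i$ starts at $j$, then $\tilde v_i=\tilde v_j\le v_j$. Thus $\tilde v_i-v_i\le(i-j)-(x_i-x_j)\le W_{(i)}$. □

Define the crowding function of $x\in\mathbb R^m$ by

$$\varphi_x(y)=\max_{z,J}\Big\{|J|-1-\frac1{|J|}\sum_{j\in J}|x_j-z|-(|y-z|-2|J|)_+\Big\}_+,\tag{2}$$

where $z\in\mathbb R$ and $J$ is a nonempty subset of $\{1,\dots,m\}$. Put $\Phi(x)=\sum_i\varphi_x(x_i)$. The function $\varphi_x$ is 1-Lipschitz, does not depend on the labeling of the points, and does not decrease when points are added.

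**Lemma 2.**

1. *Both $Q_1(x)$ and the number of pairs of equal coordinates of $x$ are at most $\Phi(x)$.*
2. *The map $x\mapsto(\varphi_x(x_i))_{i\le m}$ is $C$-Lipschitz for the Euclidean norm.*
3. *$\int_{\mathbb R}\varphi_x(y)\,dy\le24\,\Phi(x)$.*
4. *With the other coordinates fixed, the values of $x_i$ for which $\varphi_x(x_i)>0$ form a set of length at most $36m$.*

*Proof.* For part 1, take $z=y=x_{(i)}$, and let $J$ index $x_{(j)},\dots,x_{(i)}$. This gives $\varphi_x(x_{(i)})\ge W_{(i)}$ for $b=1$. The $l$th member of a tied group has waiting time at least $l-1$, so the number of tied pairs is at most $Q_1(x)$.

For part 2, let $x,x'\in\mathbb R^m$ and $e_j=|x_j-x'_j|$. Fix an increasing ordering of $x$. Suppose $\varphi_x(x_i)>\varphi_{x'}(x'_i)$, let $(z,J)$ attain (2) at $y=x_i$, and put $k=|J|$. Then $J$ indexes $k$ points nearest to $z$, and any such set gives the same value.

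The value is positive, so $|x_i-z|<3k$. Thus $J'=\{j:|x_j-z|\le3k\}$ is a block of consecutive points containing $i$. Moreover $|J'|\le4k$. Otherwise $(z,J')$ would give a value of at least $|J'|-1-3k\ge k$, whereas the maximum is at most $k-1$.

If $k\le|J'|$, then $J\subset J'$. If $k>|J'|$, we may take $J$ to be a block containing $J'$, by repeatedly adding the nearer adjacent point. In both cases $J\cup\{i\}$ lies in a block of at most $4k$ points. Using the same $(z,J)$ for $x'$ gives

$$\varphi_x(x_i)-\varphi_{x'}(x'_i)\le e_i+\frac1k\sum_{j\in J}e_j\le5(\mathcal Me)_i,$$

with $\mathcal M$ taken in the ordering of $x$. Differences of the opposite sign are bounded in the same way in the ordering of $x'$. Now apply F2.

For part 3, fix $u\ge0$. The set $\{\varphi_x>u\}$ is the union of the intervals $I=\{y:|y-z|<2k+a-u\}$ over all $(z,J)$ for which

$$k=|J|,\qquad a=k-1-k^{-1}\sum_{j\in J}|x_j-z|>u.$$

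Each such interval has length less than $6k$. By Markov's inequality, more than $k/2$ points of $J$ are within $2k$ of $z$, and hence in $I$. By F3,

$$|\{\varphi_x>u\}|\le24\,\#\{i:\varphi_x(x_i)>u\}.$$

Integrate over $u$.

For part 4, if $\varphi_x(x_i)>0$, then the maximizing pair has $k\ge2$. The interval $(z-3k,z+3k)$ contains $x_i$ and at least $\lfloor k/2\rfloor\ge k/3$ other points. Apply F3, with $K=18$, to the union of all open intervals $I$ that contain at least $|I|/18$ of the other points. □

**Lemma 3.** *There is an absolute constant $\theta_0>0$ with the following property. Let $X_1,\dots,X_m$ be independent random fields on a finite set $S$, and let every $X_i(t)$ have density at most $\theta/m$, where $\theta\le\theta_0$. Then, with $X(t)=(X_1(t),\dots,X_m(t))$,*

$$E\max_{t\in S}\Phi\{X(t)\}\le C\Big\{E\operatorname{osc}_S\sum_i\gamma_iX_i+\theta m\Big\}.$$

*Proof.* Take $b=96$ and $\theta_0=1/(2eb)$. Let $X'$ be an independent copy of $X$, and let $\varphi_t$ be the crowding function of the $2m$ points $(X(t),X'(t))$. Put

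$$\Psi(t)=\sum_i\varphi_t\{X_i(t)\},\qquad\Psi'(t)=\sum_i\varphi_t\{X'_i(t)\}.$$

*Step 1: a pathwise inequality.* Serve the points $X'_i(t)$ in a queue with service time $b$. Let $W_i$ be their waiting times and $I_i$ their disjoint service intervals, each of length $b$. Every point of $I_i$ is within $W_i+b$ of $X'_i(t)$. Since $\varphi_t$ is nonnegative and 1-Lipschitz,

$$\varphi_t\{X'_i(t)\}\le\frac1b\int_{I_i}\varphi_t+W_i+b\,I[\varphi_t\{X'_i(t)\}>0].$$

Summing over $i$ and using part 3 of Lemma 2 gives $\Psi'\le(\Psi+\Psi')/4+R$, where

$$R(t)=\sum_iW_i+b\,\#\{i:\varphi_t\{X'_i(t)\}>0\}.$$

Adding points does not decrease the crowding function. Rearranging, we obtain

$$\Phi\{X(t)\}\le\Psi(t)\le\tfrac32\{\Psi(t)-\Psi'(t)\}+2R(t).\tag{3}$$

*Step 2: the remainder at a fixed $t$.* By part 4 of Lemma 2, conditionally on all the other fields, $\varphi_t\{X'_i(t)\}>0$ has probability at most $72\theta$.

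If $W_i>0$, then for some $k\ge1$ we have $W_i\le kb$, and at least $k$ other coordinates of $X'(t)$ lie in $[X'_i(t)-kb,X'_i(t)]$. The latter event has probability at most $\binom mk(\theta kb/m)^k\le(e\theta b)^k$. Therefore

$$EW_i\le b\sum_{k\ge1}k(e\theta b)^k\le C\theta.$$

The $W_i$ are independent of $X$, so $E\{R(t)\mid X\}\le C\theta m$ for every $t$.

*Step 3: symmetrization.* Take the conditional expectation of (3) given $X$, and only then maximize over $t$. Jensen's inequality yields

$$E\max_t\Phi\{X(t)\}\le\tfrac32E\max_t\{\Psi(t)-\Psi'(t)\}+C\theta m.$$

Exchanging the fields $X_i$ and $X'_i$ preserves the joint law and leaves every $\varphi_t$ unchanged. Hence

$$E\max_t\{\Psi(t)-\Psi'(t)\}=E\max_t\sum_i\sigma_i\big[\varphi_t\{X_i(t)\}-\varphi_t\{X'_i(t)\}\big].$$

By part 2 of Lemma 2, the vector of bracketed terms is the image of $(X(t),X'(t))$ under a single $C$-Lipschitz map. Applying F1 conditionally on the fields finishes the proof. □

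### A.2 | Proof of Theorem 1

The surface $\hat\Lambda$ is the average of the surfaces computed from all pairs of subsamples of size $N$, and oscillation is a seminorm. We may therefore assume that $n_D=n_{\bar D}=N$. Write $G=G_N(S)$, which we may assume finite.

Suppose first that $S$ is finite, so that almost surely there are no ties. Let $E_g$ integrate out sample $g$. Then

$$\hat\Lambda-\Lambda=(\hat\Lambda-E_D\hat\Lambda)+E_D(\hat\Lambda-E_{\bar D}\hat\Lambda).$$

By Jensen's inequality and the symmetry between the groups, it suffices to bound $E\operatorname{osc}_S(\hat\Lambda-E_D\hat\Lambda)$.

Put $U_i(t)=\#\{j:Y_{\bar D,j}(t)<Y_{D,i}(t)\}$, so that $N^2\hat\Lambda=\sum_iU_i$. Given the controls, the fields $U_i$ are independent. Symmetrization gives

$$N^2E\operatorname{osc}_S(\hat\Lambda-E_D\hat\Lambda)\le2E\operatorname{osc}_S\sum_i\sigma_iU_i.\tag{4}$$

Fix $\theta\in(0,\theta_0]$. Let $X(t)\in\mathbb R^{2N}$ list all the scores, diseased first, multiplied by $2NL/\theta$. Its coordinates have densities at most $\theta/(2N)$, and

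$$E\operatorname{osc}_S\sum_i\gamma_iX_i\le2N^2LG/\theta.$$

Lemma 3 therefore gives

$$E\max_t\Phi\{X(t)\}\le C(N^2LG/\theta+\theta N).\tag{5}$$

The count $U_i(t)$ is the rank of participant $i$ in the pooled sample minus the rank within the diseased sample. Define

$$h(x)=(\Pi_{2N}x)_{1:N}-\Pi_N(x_{1:N}),$$

where the subscript selects the first $N$ coordinates. This map is 2-Lipschitz. Lemma 1, part 1 of Lemma 2, and the inequality $\Phi(x_{1:N})\le\Phi(x)$ give

$$\|U(t)-h\{X(t)\}\|_1\le4\Phi\{X(t)\}.$$

By F1 and (5),

$$E\operatorname{osc}_S\sum_i\sigma_iU_i\le CE\operatorname{osc}_S\sum_i\gamma_iX_i+8E\max_t\Phi\{X(t)\}\le C(N^2LG/\theta+\theta N).$$

With (4), this proves

$$E\operatorname{osc}_S(\hat\Lambda-\Lambda)\le C(LG/\theta+\theta/N).\tag{6}$$

Monotone convergence extends (5) and (6) to countable $S$.

In the other case of A2, let $S_0$ be a countable dense subset of $S$. The surface $\Lambda$ is continuous, because a tie at a fixed $t$ has probability zero. The function $t\mapsto\Phi\{X(t)\}$ is continuous by Lemma 2. If $t_k\to t$, every pair that is untied at $t$ eventually keeps its order, so

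$$\limsup_k|\hat\Lambda(t_k)-\hat\Lambda(t)|\le\Phi\{X(t)\}/N^2.$$

Consequently

$$\operatorname{osc}_S(\hat\Lambda-\Lambda)\le\operatorname{osc}_{S_0}(\hat\Lambda-\Lambda)+2N^{-2}\sup_{t\in S_0}\Phi\{X(t)\}.$$

The right side is measurable, and (6) follows for $S$.

Finally, take $\theta=\min\{\theta_0,(NLG)^{1/2}\}$, or let $\theta\downarrow0$ if $G=0$. □

### A.3 | Proof of Theorem 2

By Theorem 1, condition (1), and $\varepsilon_N\ge1/N$,

$$E\operatorname{osc}_{T_\varepsilon}(\hat\Lambda-\Lambda)\le C\varepsilon_N^{1-\beta}\varepsilon^\beta,\qquad\varepsilon\ge\varepsilon_N.\tag{7}$$

Suppose that $\varepsilon/2<\Lambda^+-\Lambda(\hat t^+)\le\varepsilon$. Then $\hat t^+\in T_\varepsilon$. Comparing $\hat t^+$ with points at which $\Lambda$ approaches $\Lambda^+$ shows that the oscillation in (7) exceeds $\varepsilon/2$. By Markov's inequality, this event has probability at most $C(\varepsilon_N/\varepsilon)^{1-\beta}$. For $x\ge1$, summing over $\varepsilon=2^kx\varepsilon_N$, $k\ge1$, proves part 1. For $x<1$ it holds whenever $C_\beta\ge1$.

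For part 2 we may assume $\varepsilon_N\le1$. Since $T_1=T$ and $\operatorname{var}\hat\Lambda(t)\le1/(4N)$ at any fixed $t$, inequality (7) gives

$$E\sup_T|\hat\Lambda-\Lambda|\le C\varepsilon_N^{1-\beta}+N^{-1/2}.$$

If $\hat t^*\ne\hat t^+$, then $\max\hat\Lambda\le\max(1-\hat\Lambda)$, which forces $2\sup_T|\hat\Lambda-\Lambda|\ge\tau$. Markov's inequality completes the proof. The argument for $1-\Lambda$ is identical. □

### A.4 | Proof of Theorem 3

We treat the first orientation in A4; the second is symmetric. Put $\alpha=\kappa-1+1/q$ and $H_g=N^{-1}\sum_{i\le N}\gamma_iZ_{g,i}$. Let $S_\delta=\{A\in T:d(A,A^*)\le\delta\}$. By A4, $T_\varepsilon\subset S_\delta$ for $\delta=(\varepsilon/c)^{1/\kappa}$. Moreover,

$$G_N(S_\delta)\le2\sum_gE\sup_{A\in S_\delta}\int_{A\triangle A^*}|H_g|\,d\lambda.\tag{8}$$

*Part 1.* Given the data, $H_g(x)$ is centered normal with variance $N^{-2}\sum_iZ_{g,i}(x)^2$. Since $q\ge2$, Jensen's inequality gives $E\|H_g\|_{L^q}^q\le(q/N)^{q/2}M^q$. Hölder's inequality in (8) then yields

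$$G_N(S_\delta)\le4q^{1/2}M\delta^{1-1/q}N^{-1/2}.$$

Hence (1) holds with $\beta=(1-1/q)/\kappa$ and $\varepsilon_N=K_0\delta_N(q)^\kappa$, for a constant $K_0\ge1$ depending only on $(L,M,c,\kappa,q)$. Here $\varepsilon_N\ge1/N$ because $\kappa\le2\alpha$. Also $1-\beta=\alpha/\kappa$, so $\varepsilon_N^{1-\beta}$ is a constant multiple of $N^{-1/2}$.

Theorem 2 and A4 now give, with $K_1$ depending on the same parameters,

$$P\{d(\hat A^+,A^*)>x\delta_N(q)\}\le K_1x^{-\alpha},\qquad P(\hat A^*\ne\hat A^+)\le K_1N^{-1/2}.\tag{9}$$

The first bound is integrable at infinity because $\alpha>1$. Since $d\le1$ and $N^{-1/2}\le\delta_N(q)$, part 1 follows.

*Part 2.* It suffices to show that $G_N(S_\delta)=O(\delta N^{-1/2})$ uniformly in $\delta$, for then (9) holds with $1/q=0$.

In case (a), $E|H_g(x)|=O(N^{-1/2})$ uniformly in $x$, and $\lambda(A^*)>0$ by A3. If $\delta<\lambda(A^*)$, every interval in $S_\delta$ meets $A^*$. Thus $A\triangle A^*$ lies within distance $\delta$ of the endpoints of $A^*$, which is a fixed set of length at most $4\delta$. If $\delta\ge\lambda(A^*)$, integrate over $[0,1]$, whose length is at most $\delta/\lambda(A^*)$. Either way, (8) gives the claim.

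In case (b), given the data, $N^{1/2}H_g$ is a Gaussian field with bounded variance. Its canonical distance is at most a fixed multiple of a fixed positive power of $|x-x'|$. Dudley's entropy bound [12, Chapter 11] gives $E\sup_x|H_g(x)|=O(N^{-1/2})$, and (8) applies again.

*Part 3.* We use Le Cam's two-point method [14, Chapter 2]. The conditions are unchanged when the groups are interchanged, so assume $n_D=N$. Put

$$\eta=\tfrac14N^{-1/2},\qquad u=\delta_N(q)/4.$$

Then $u\le1/4$, $u^\alpha\le\eta$ and $u^\kappa\le\eta/4$. In Example 2, take

$$\psi=\frac{f_0-f_u}{2\eta},\qquad V=\frac{f_0+f_u}2+\zeta\psi,\qquad B=1+|\psi|,$$

where $\zeta\in\{-1,1\}$ has mean $\eta$ under the first law and mean $-\eta$ under the second.

The function $\psi$ vanishes outside $A_0\triangle A_u$, which has length $2u$, and $|\psi|\le u^{\kappa-1}/(4\eta)$. Hence $\|\psi\|_{L^q}\le1/2$, and for $A\in T$,

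$$|\bar V(A)|\le5/16+u^\kappa/\eta<3/4.$$

Both fields lie between $0$ and $2+2|\psi|$, so $\|Z_g\|_{L^q}\le3$. Under the two laws, $EV$ equals $f_0$ and $f_u$, respectively. By Example 2, A3 and A4 hold with the stated constants, and the targets are $A_0$ and $A_u$, at distance $2u$.

The two experiments differ only in the law of the $N$ signs $\zeta_i$. Their Kullback-Leibler divergence is therefore at most

$$N\eta\log\frac{1+\eta}{1-\eta}\le3N\eta^2=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is less than $1/3$. The events $\{d(\tilde A,A_0)<u\}$ and $\{d(\tilde A,A_u)<u\}$ are disjoint, so the two error probabilities sum to at least $2/3$. One of them is at least $1/3$. □
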